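\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\thalb}{{\textstyle\frac12}}
\newcommand{\To}{\rightrightarrows}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\CR}{\partial_{CR}}
\newcommand{\cond}[1]{\ensuremath{(\mathrm{#1})}}
\newcommand{\rate}[2]{\ensuremath{(\mathrm{#1}_{#2})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{Approximate Minty conditions, $r_L$--density and smoothness of the norm}
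\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Let $E$ be a real Banach space with duality mapping $J$. Simons and Wang proved that $A-\gra(-J)$ is dense in $E\times E^*$ whenever $A$ is $r_L$--dense, and they asked about the converse. We show that the converse holds for all $A$ exactly when the norms of $E$ and $E^*$ both have modulus of smoothness of power type 2, which forces $E$ to be isomorphic to a Hilbert space. For every other norm, it fails for the Clarke subdifferential of a locally Lipschitz function that is uniformly as close as we please to $-\frac12\|\cdot\|^2$. We also determine which power rates of approximation restore the converse. In an $L^q$ space of dimension at least two, the critical exponent is $|1-2/q|$. Finally, we show that the ``hyperdense range'' criterion of Simons and Wang is satisfied by all stably $r_L$--dense multifunctions exactly when $E$ is uniformly smooth.
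\end{abstract}

\section{Introduction}

Our purpose is to find the Banach spaces in which the approximate Minty type results of Simons and Wang \cite{SW} can be reversed, and to construct counterexamples in all the remaining spaces. For multifunctions that need not be monotone, the answers depend on the smoothness of the norm and of the dual norm.

Throughout, $E$ is a nonzero real Banach space, $j:=\thalb\|\cdot\|^2$ on $E$, $j^*:=\thalb\|\cdot\|^2$ on $E^*$, $J:=\partial j$ and
$$r_L(x,x^*):=j(x)+j^*(x^*)+\scal{x}{x^*}.$$
This function dominates $\thalb(\|x\|-\|x^*\|)^2$, and its zero set is $\gra(-J)$. We give $E\times E^*$ the norm $(\|x\|^2+\|x^*\|^2)^{1/2}$. The following five conditions all occur in \cite{SW}.

\begin{definition}\label{FIVE}
Let $S\colon E\To E^*$. Each condition is required for all $(y,y^*)\in E\times E^*$.
\begin{itemize}
\item[\cond{L}] \emph{$r_L$--density:} $\inf_{(s,s^*)\in\gra S}r_L(s-y,s^*-y^*)=0$.
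\item[\cond{SL}] \emph{Stable $r_L$--density:} the same holds with the infimum taken over some bounded subset of $\gra S$, which may depend on $(y,y^*)$.
\item[\cond{M}] \emph{Approximate Minty condition:} $(y,y^*)\in\overline{\gra S-\gra(-J)}$.
\item[\cond{R}] \emph{Dense range:} $y^*\in\overline{\ran(S+J(\cdot-y))}$.
\item[\cond{H}] \emph{Hyperdense range:} $y^*$ is in the closure of the image under $S+J(\cdot-y)$ of some bounded set.
\end{itemize}
We apply the same terms to subsets of $E\times E^*$, regarded as graphs.
\end{definition}

We recall what is known about these conditions. The implications $\cond{H}\Rightarrow\cond{R}\Rightarrow\cond{M}$ and $\cond{SL}\Rightarrow\cond{L}$ are trivial. Simons and Wang proved $\cond{H}\Rightarrow\cond{SL}$ and $\cond{L}\Rightarrow\cond{M}$ in \cite[Theorems 6.2 and 4.2]{SW}. They proved $\cond{R}\Leftrightarrow\cond{L}$ for Hilbert spaces in \cite[Proposition 4.5]{SW}, and asked in \cite[Remark 4.3]{SW} whether $\cond{M}\Rightarrow\cond{L}$ in general. We know of no earlier answer. For closed \emph{monotone} $S$, the equivalence $\cond{R}\Leftrightarrow\cond{L}$ holds in every Banach space, by Marques Alves--Svaiter \cite[Theorem 3.6]{MAS}. Condition \cond{L} has since been studied under the name ``quasidensity''; see \cite{survey}. The implication $\cond{L}\Rightarrow\cond{M}$ comes from a lower bound for $r_L$ in terms of the distance to $\gra(-J)$, and a sharp bound of that kind is in \cite[Corollary 4.2]{Yang}. The converse calls for an upper bound.

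The \emph{modulus of smoothness} of a Banach space is
$$\rho(\tau):=\sup\big\{\thalb(\|x+\tau v\|+\|x-\tau v\|)-1 : \|x\|=\|v\|=1\big\}\le\tau.$$
The space is \emph{uniformly smooth} if $\rho(\tau)=o(\tau)$ as $\tau\downarrow0$. For $1\le p\le2$, it is \emph{$p$--smooth} if $\sup_{\tau>0}\rho(\tau)/\tau^p<\infty$. These terms always refer to the given norm. The table below settles all the implications between the five conditions. Each entry is necessary and sufficient for the condition in the row to imply the condition in the column for every $S\colon E\To E^*$.

\begin{center}\small
\begin{tabular}{c|ccccc}
 &\cond{H}&\cond{SL}&\cond{R}&\cond{L}&\cond{M}\\ \hline
\cond{H}& &always&always&always&always\\
\cond{SL}&$E$ unif.\ smooth& &$E$ unif.\ smooth&always&always\\
\cond{R}&never&never& &$E^*$ 2--smooth&always\\
\cond{L}&never&never&$E$ 2--smooth& &always\\
\cond{M}&never&never&$E$ 2--smooth&$E$, $E^*$ 2--smooth&
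\end{tabular}
\end{center}

Condition \cond{H} keeps the approximate solutions bounded, while \cond{R} and \cond{M} place no restriction on them. To measure what happens in between, we let the solutions escape to infinity provided that the error decays fast enough.

\begin{definition}\label{RATE}
Let $0\le\alpha\le1$. We say that $S$ satisfies \rate{M}{\alpha} if, for all $(y,y^*)\in E\times E^*$,
$$\inf_{(s,s^*)\in\gra S,\ (t,t^*)\in\gra J}(1+\|t\|)^\alpha\,\big\|(s-t-y,\ s^*+t^*-y^*)\big\|=0.$$
We say that $S$ satisfies \rate{R}{\alpha} if this holds with the added constraint $t=s-y$. Thus \rate{M}{0} is \cond{M}, \rate{R}{0} is \cond{R}, and $\rate{R}{\alpha}\Rightarrow\rate{M}{\alpha}$.
\end{definition}

Section~\ref{DIFFsec} contains estimates for $r_L$, and Section~\ref{SUBsec} a method for constructing functions with prescribed subgradients. Our main result is Theorem~\ref{MAIN}. With $p:=2/(1+\alpha)$, it says that $\rate{R}{\alpha}\Rightarrow\cond{L}$ for all $S$ exactly when $E^*$ is $p$--smooth, and that $\rate{M}{\alpha}\Rightarrow\cond{L}$ for all $S$ exactly when $E$ and $E^*$ are both $p$--smooth. Section~\ref{RANsec} completes the table.

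By \cite[Theorem 3.2]{SW}, every weak subdifferential of a proper lower semicontinuous $f\ge-a_0\|\cdot\|^2-b_0\|\cdot\|-c_0$ satisfies \cond{SL} if $a_0<\thalb$. The counterexamples in Theorem~\ref{MAIN} are subdifferentials of locally Lipschitz functions that obey this bound with $a_0=\thalb$ and $b_0=c_0=0$. So they occur at the first value of $a_0$ at which they possibly could.

We write $B(x,r)$ for the closed ball. A subset of $E$ is \emph{locally finite} if each point of $E$ has a neighborhood that meets it in a finite set, and \emph{$\delta$--separated} if its distinct points are at least $\delta$ apart. We will use the following inequality several times.

\begin{lemma}\label{FY}
For all $x,v\in E$ and $x^*\in E^*$, $\ r_L(x,x^*)\ge j(x)-j(x+v)-\scal{v}{x^*}$.
\end{lemma}
\begin{proof}
The Fenchel--Young inequality gives $j^*(x^*)\ge-\scal{x+v}{x^*}-j(x+v)$.
\end{proof}

\section{Second differences of the norm and the function $r_L$}\label{DIFFsec}

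Put $\Delta(x,v):=j(x+v)+j(x-v)-2j(x)\ge0$, and define $\Delta^*$ from $j^*$ in the same way. If $a:=\|x+v\|$, $b:=\|x-v\|$ and $c:=\|x\|>0$ then
$$\Delta(x,v)=c(a+b-2c)+\thalb(a-c)^2+\thalb(b-c)^2,$$
and so
\begin{equation}\label{DELTA}
c(a+b-2c)\le\Delta(x,v)\le\|v\|^2+2c^2\rho(\|v\|/c).
\end{equation}
Of course, $\Delta(0,v)=\|v\|^2$. The estimates in the first two lemmas are of a familiar kind (see \cite{XR} and \cite[Chapter 3]{Zal}), and we prove them in the form that we need. In this section, $0\le\alpha\le1$ and $p:=2/(1+\alpha)$, so that $\alpha p=2-p$.

\begin{lemma}\label{SMOOTH}\
\begin{enumerate}
\item[\rm(a)] If $E$ is $p$--smooth then there exists $C$ such that, for all $x,v\in E$,
$$\Delta(x,v)\le\|v\|^2+C\big((1+\|x\|)^\alpha\|v\|\big)^p.$$
\item[\rm(b)] If $E$ is not $p$--smooth and $N,\delta>0$ then there exist $x,u\in E$ such that
$$\Delta(x,u)\ge N,\qquad(1+\|x\|)^\alpha\|u\|\le\delta,\qquad\|x\|\ge1/\delta.$$
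\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{DELTA}. In (b), we must have $p>1$. For each $K>0$, there are unit vectors $x_1,v_1$ and $\tau>0$ such that
$$m:=\|x_1+\tau v_1\|+\|x_1-\tau v_1\|-2\ge K\tau^p.$$
Since $m\le2\tau$, we have $\tau^{p-1}\le2/K$, and so $m\to0$ as $K\to\infty$. Put $c:=\sqrt{N/m}$, $x:=cx_1$ and $u:=c\tau v_1$. Then \eqref{DELTA} gives $\Delta(x,u)\ge c^2m=N$, while $(c^\alpha\|u\|)^p=c^2\tau^p\le N/K$. Take $K$ so large that $c\ge\max\{1,1/\delta\}$ and $2(N/K)^{1/p}\le\delta$.
\end{proof}

\begin{lemma}\label{SPLIT}
Let $(t,t^*)\in\gra J$, $u\in E$, $u^*,x^*\in E^*$ and $\tau>0$. Then
\begin{gather}
r_L(t+u,u^*-t^*)=r_L(t+u,-t^*)+r_L(t,u^*-t^*)+\scal{u}{u^*},\label{IDENT}\\
r_L(t+u,-t^*)\le\Delta(t,u),\qquad r_L(t,u^*-t^*)\le\Delta^*(t^*,u^*),\label{UPPER}\\
\tau\|x^*+t^*\|\le r_L(t,x^*)+\sup\nolimits_{\|v\|=\tau}\Delta(t,v).\label{RESID}
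\end{gather}
\end{lemma}
\begin{proof}
We obtain \eqref{IDENT} by expanding both sides and using $j(t)+j^*(t^*)=\scal{t}{t^*}$. The convex function
\begin{equation}\label{BREG}
d(z):=r_L(t+z,-t^*)=j(t+z)-j(t)-\scal{z}{t^*}
\end{equation}
is nonnegative, and $d(z)+d(-z)=\Delta(t,z)$. This proves the first inequality in \eqref{UPPER}, and the second is proved in the same way. By Lemma~\ref{FY},
$$-\scal{v}{x^*+t^*}\le r_L(t,x^*)+d(v)\le r_L(t,x^*)+\Delta(t,v).$$
The supremum over $\|v\|=\tau$ gives \eqref{RESID}.
\end{proof}

The next lemma turns a lack of smoothness of $E^*$ into a long segment in $E$ on which $j$ is nearly affine.

\begin{lemma}\label{FLAT}
If $E^*$ is not $p$--smooth and $0<\delta\le1$ then there exist $t,v\in E$ and $u^*\in E^*$ such that
$$\Delta(t,v)+2<2\scal{v}{u^*},\qquad(1+\|t\|)^\alpha\|u^*\|\le\delta,\qquad\|t\|\ge1/\delta.$$
\end{lemma}
\begin{proof}
Lemma~\ref{SMOOTH}(b), applied in $E^*$, gives $x^*,u^*$ with $\Delta^*(x^*,u^*)\ge4$ and $(1+\|x^*\|)^\alpha\|u^*\|\le\delta/3$. Choose $x_+,x_-\in E$ such that
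\begin{equation}\label{NEAR}
j^*(x^*\pm u^*)\le\scal{x_\pm}{x^*\pm u^*}-j(x_\pm)+\thalb,
\end{equation}
and put $t:=\thalb(x_++x_-)$ and $v:=\thalb(x_+-x_-)$. From \eqref{NEAR}, $\|x_\pm\|\le\|x^*\pm u^*\|+1\le\|x^*\|+2$. Thus $1+\|t\|\le3(1+\|x^*\|)$, which proves the second assertion. Adding the inequalities \eqref{NEAR} and using $\scal{t}{x^*}\le j(t)+j^*(x^*)$,
$$4\le\Delta^*(x^*,u^*)\le2\scal{v}{u^*}-\Delta(t,v)+1.$$
This proves the first assertion, and so $\Delta(t,v)+2<2\delta\|v\|$. In particular, $\|v\|>1/\delta\ge\delta$. Since $j(v+t)+j(v-t)\ge2j(v)$, we also have $\Delta(t,v)\ge\|v\|^2-\|t\|^2$. Consequently $\|t\|^2\ge\|v\|^2-2\delta\|v\|+2\ge1/\delta^2$.
\end{proof}

\begin{lemma}\label{WIDE}
Let $u\ne0$, $\Delta(x,u)\ge4\|u\|$, $t:=x-u$ and $v:=u/\|u\|$. Then there exist $t_+^*,t_-^*\in E^*$, of norm at most $\|x\|+\|u\|$, such that
$$r_L(t,-t_\pm^*)\le8\|u\|\quad\hbox{and}\quad\scal{v}{t_+^*-t_-^*}=4.$$
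\end{lemma}
\begin{proof}
Let $t_-^*\in J(x-u)$ and $x^*\in J(x+u)$. The subgradient inequalities give $\scal{u}{x^*-t_-^*}\ge\Delta(x,u)$, and so $\lambda:=4/\scal{v}{x^*-t_-^*}\in\,]0,1]$. They also give
$$r_L(t,-x^*)=j(t)-j(x+u)+2\scal{u}{x^*}\le2\scal{u}{x^*-t_-^*}=8\|u\|/\lambda.$$
Put $t_+^*:=(1-\lambda)t_-^*+\lambda x^*$, and note that $r_L(t,\cdot)$ is convex and vanishes at $-t_-^*$.
\end{proof}

\section{Subdifferentials of certain functions with critical downside}\label{SUBsec}

Following \cite[Definition 2.1]{SW}, a \emph{weak subdifferential} $\partial_w$ assigns a multifunction $\partial_wf\colon E\To E^*$ to each proper lower semicontinuous $f$, subject to two rules. First, $0\in\partial_wf(x)$ if $x$ is a strict global minimizer of $f$. Second, $\partial_w(f+h)\subseteq\partial_wf+\partial h$ for all continuous convex $h\colon E\to\RR$.

If $f$ is locally Lipschitz, put
$$f^\circ(x;v):=\limsup_{z\to x,\ \tau\downarrow0}\frac{f(z+\tau v)-f(z)}{\tau}.$$
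The Clarke--Rockafellar subdifferential $\CR f(x)$ consists of those $x^*$ that are dominated by $f^\circ(x;\cdot)$. The function $f^\circ$ is jointly upper semicontinuous, $(-f)^\circ(x;v)=f^\circ(x;-v)$, and $f^\circ$ is the ordinary directional derivative $f'$ if $f$ is convex. See \cite[Propositions 2.1.1 and 2.2.7]{Clarke}. We also write
$$\partial_0f(s):=\{s^*\in E^* : f-s^*\hbox{ has a local minimum at }s\}\subseteq\CR f(s).$$

\begin{definition}\label{CRIT}
Fix an arbitrary $\varepsilon_0>0$ for the rest of the paper. We call $f\colon E\to\RR$ \emph{critical} if it is locally Lipschitz and $-j\le f\le-j+\varepsilon_0$. If \cond{P} and \cond{Q} are among the conditions of Definitions~\ref{FIVE} and \ref{RATE}, we say that $f$ \emph{separates \cond{P} from \cond{Q}} if $\partial_0f$ satisfies \cond{P} and $\CR f$ does not satisfy \cond{Q}.
\end{definition}

All of our conditions pass to larger graphs. So the next lemma shows that a critical function that separates \cond{P} from \cond{Q} is a counterexample to $\cond{P}\Rightarrow\cond{Q}$ for \emph{every} weak subdifferential contained in $\CR$.

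\begin{lemma}
If $f$ is critical and $\partial_w$ is a weak subdifferential then $\partial_0f\subseteq\partial_wf$.
\end{lemma}
\begin{proof}
Let $s^*\in\partial_0f(s)$. The expression $f(x)-f(s)-\scal{x-s}{s^*}$ is nonnegative on some ball $B(s,r)$, and is bounded below on $E$ by $-C(1+\|x-s\|^2)$ for some $C>0$. Let $\lambda>C(1+r^{-2})$ and $h:=\lambda\|\cdot-s\|^2-s^*$. Then $s$ is a strict global minimizer of $f+h$. Since $\partial h(s)=\{-s^*\}$, the two rules give $0\in\partial_wf(s)-s^*$.
\end{proof}

Our counterexamples will fail at one fixed point. Choose $(e,e^*)\in\gra J$ with $\|e\|=2$, so that $\scal{e}{e^*}=4$. Put $k:=j(\cdot-e)-e^*$ and
$$\varphi_1(x,v):=k(x+v)-k(x)+1,\qquad\varphi_2(x,v):=k'(x;v)+\|v\|.$$
In this section, $\varphi$ stands for one of these two upper semicontinuous functions. We call $v$ a \emph{descent vector} for a locally Lipschitz $f$ at $x$ if
$$f^\circ(x;v)+\varphi(x,v)<0.$$
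The vector $e$ is a descent vector for $-j$ at every $x$, because
$$(-j)^\circ(x;e)\le j(x-e)-j(x)\quad\hbox{and}\quad k'(x;e)\le k(x+e)-k(x)=j(x)-j(x-e)-4.$$

Two functions with a common descent vector can be joined by the standard device of a logarithmic cutoff.

\begin{lemma}\label{GLUE}
Let $f_1,f_2\colon E\to\RR$ be locally Lipschitz, $f_1(s)=f_2(s)$ and $R>0$. Suppose that $v$ is a descent vector for both functions at $s$. Then there exist $r\in\,]0,R]$ and a locally Lipschitz $g$, lying between $f_1$ and $f_2$, such that $g=f_2$ near $s$, $g=f_1$ outside $B(s,r)$, and $v$ is a descent vector for $g$ at every point of $B(s,r)$. If $j$, $f_1$ and $f_2$ are of class $C^1$ then so is $g$.
\end{lemma}
\begin{proof}
Choose $\gamma,L>0$ and $r\in\,]0,R]$ such that, for all $x\in B(s,r)$ and $i=1,2$,
$$f_i^\circ(x;v)+\varphi(x,v)\le-2\gamma\quad\hbox{and}\quad|f_2(x)-f_1(x)|\le L\|x-s\|.$$
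Choose $\eta>0$ with $2\eta L\|v\|\le\gamma$. Let $\psi\colon\RR\to[0,1]$ be a $C^1$ function with $|\psi'|\le2$ that equals $0$ on $]{-\infty},0]$ and $1$ on $[1,\infty[$. Put
$$\theta(x):=\psi\big(\eta\log(r/\|x-s\|)\big),\qquad\theta(s):=1,\qquad g:=(1-\theta)f_1+\theta f_2.$$
Then $\theta=1$ near $s$ and $\theta=0$ outside $B(s,r)$, so only the assertion about descent needs proof. It is clear at $s$. For the other points, note that
\begin{align*}
g(z+\tau v)-g(z)={}&(1-\theta(z))\big[f_1(z+\tau v)-f_1(z)\big]+\theta(z)\big[f_2(z+\tau v)-f_2(z)\big]\\
&+\big[\theta(z+\tau v)-\theta(z)\big](f_2-f_1)(z+\tau v).
\end{align*}
Thus, if $0<\|x-s\|\le r$,
$$g^\circ(x;v)\le(1-\theta(x))f_1^\circ(x;v)+\theta(x)f_2^\circ(x;v)+\frac{2\eta\|v\|}{\|x-s\|}\,L\|x-s\|.$$
It follows that $g^\circ(x;v)+\varphi(x,v)\le-\gamma$.
\end{proof}

Functions whose derivatives avoid a given set have been constructed for other purposes; see, for instance, \cite{HJ}. Here we prescribe large sets of subgradients at isolated points, which lets us treat nonseparable spaces as well.

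\begin{theorem}\label{REALIZE}
Let $\dim E\ge2$ and let $D\subseteq E$ be locally finite. Suppose that each $s\in D$ comes with a vector $v_s\in E$ and a bounded set $K_s\subseteq E^*$ such that
\begin{equation}\label{ADMISS}
\sup\nolimits_{x^*\in K_s}\scal{v_s}{x^*}+\varphi(s,v_s)<0.
\end{equation}
Then there is a critical function $f$ such that $K_s\subseteq\partial_0f(s)$ for all $s\in D$ and, for all $(x,x^*)\in\gra\CR f$,
\begin{align}
r_L(x-e,x^*-e^*)&>1&&\hbox{if }\varphi=\varphi_1,\label{NOTL}\\
\dist\big(e^*,\,x^*+J(x-e)\big)&\ge1&&\hbox{if }\varphi=\varphi_2.\label{NOTR}
\end{align}
If $j$ is of class $C^1$ and each $K_s$ is a singleton then $f$ can be taken of class $C^1$.
\end{theorem}
\begin{proof}
We discard the points $s$ for which $K_s=\varnothing$. Fix $s\in D$. Since \eqref{ADMISS} survives small changes in $v_s$, we may suppose that $v_s$ and $e$ are linearly independent. So there exists $z^*\in E^*$ such that
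$$\scal{e}{z^*}+\varphi(s,e)<0\quad\hbox{and}\quad\scal{v_s}{z^*}+\varphi(s,v_s)<0.$$
Define
$$f_1:=-j,\qquad f_2:=-j(s)+\scal{\cdot-s}{z^*},\qquad f_3:=-j(s)+\sup\nolimits_{x^*\in K_s}\scal{\cdot-s}{x^*}.$$
These functions agree at $s$. At that point, $e$ is a descent vector for $f_1$ and $f_2$, and $v_s$ is a descent vector for $f_2$ and $f_3$. Choose $R_s>0$ such that $3R_s\le\dist(s,D\setminus\{s\})$ and $|f_i+j|\le\varepsilon_0/2$ on $B(s,R_s)$ for $i=1,2,3$.

Apply Lemma~\ref{GLUE}, with $R:=R_s$, to $f_1,f_2$ and $e$. We obtain a function $g$ that equals $f_2$ near $s$ and has $e$ as a descent vector everywhere. Apply the lemma again, to $g,f_3$ and $v_s$. We obtain a locally Lipschitz $g_s$ that equals $f_3$ near $s$, equals $-j$ outside $B(s,R_s)$, satisfies $|g_s+j|\le\varepsilon_0/2$, and has a descent vector at every point.

The balls $B(s,R_s)$ are disjoint. In fact, if $s\ne s'$, $x\in B(s,R_s)$ and $x'\in B(s',R_{s'})$ then $\|s-s'\|\le3\|x-x'\|$. So a convergent sequence taken from distinct balls would produce a Cauchy sequence of distinct points of $D$, which is impossible. Hence each point of $E$ has a neighborhood that meets at most one ball. Put $f:=g_s+\varepsilon_0/2$ on $B(s,R_s)$, and $f:=-j+\varepsilon_0/2$ elsewhere. Near each point, $f-\varepsilon_0/2$ coincides with $-j$ or with one $g_s$. Thus $f$ is critical, has a descent vector at every point, and satisfies $K_s\subseteq\partial_0f(s)$. Under the additional hypotheses, all the functions used are of class $C^1$.

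Finally, let $x^*\in\CR f(x)$, and let $v$ be a descent vector for $f$ at $x$. Then $\scal{v}{x^*}+\varphi(x,v)<0$. If $\varphi=\varphi_1$, Lemma~\ref{FY} gives
$$r_L(x-e,x^*-e^*)\ge k(x)-k(x+v)-\scal{v}{x^*}>1.$$
If $\varphi=\varphi_2$ and $t^*\in J(x-e)$ then $t^*-e^*\in\partial k(x)$, and so
$$\scal{v}{x^*+t^*-e^*}\le\scal{v}{x^*}+k'(x;v)<-\|v\|.$$
This proves \eqref{NOTL} and \eqref{NOTR}.
\end{proof}

\section{The converse of the approximate Minty theorem}\label{MINTYsec}

It was observed in \cite[Remark 4.3]{SW} that $A$ is $r_L$--dense if $A-\gra(-J)=E\times E^*$. We begin with an example in which the loss of a single point destroys this conclusion.

\begin{example}
Let $E:=(\RR^2,\|\cdot\|_1)$ and $A:=\{(x,x^*) : r_L(x,x^*)\ge1\}$. Then $A$ is closed and is not $r_L$--dense, but
$$A-\gra(-J)=(E\times E^*)\setminus\{(0,0)\}.$$
To see this, let $(y,y^*)\ne(0,0)$. It suffices to show that $r_L(t+y,y^*-t^*)$ is unbounded for $(t,t^*)\in\gra J$. Let $\tau>0$. If $y_2\ne0$, take $t=t^*=(\tau,0)$. Then $r_L(t+y,-t^*)\ge\tau|y_2|$, and \eqref{IDENT} applies. The case $y_1\ne0$ is symmetric. If $y=0$, choose $\sigma=\pm1$ with $y_1^*\ne\sigma y_2^*$, and take $t^*=(\tau,\sigma\tau)$ and $t=t^*/2$. Then $r_L(t,y^*-t^*)\ge\thalb\tau|y_1^*-\sigma y_2^*|$.
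\end{example}

\begin{theorem}\label{MAIN}
Let $0\le\alpha\le1$ and $p:=2/(1+\alpha)$.
\begin{enumerate}
\item[\rm(a)] If $E^*$ is $p$--smooth then $\rate{R}{\alpha}\Rightarrow\cond{L}$ for every $S\colon E\To E^*$. Otherwise, there is a critical function that separates \rate{R}{\alpha} from \cond{L}.
\item[\rm(b)] If $E$ and $E^*$ are both $p$--smooth then $\rate{M}{\alpha}\Rightarrow\cond{L}$ for every $S\colon E\To E^*$. Otherwise, there is a critical function that separates \rate{M}{\alpha} from \cond{L}.
\end{enumerate}
\end{theorem}
\begin{proof}
In the notation of Definition~\ref{RATE}, put $u:=s-t-y$ and $u^*:=s^*+t^*-y^*$. By \eqref{IDENT} and \eqref{UPPER},
$$r_L(s-y,s^*-y^*)\le\Delta(t,u)+\Delta^*(t^*,u^*)+\|u\|\|u^*\|.$$
Here $\|t^*\|=\|t\|$, and $u=0$ in case (a). So both positive assertions follow from Lemma~\ref{SMOOTH}(a).

In the remaining cases $\dim E\ge2$, since one--dimensional spaces are 2--smooth. We will use Theorem~\ref{REALIZE} with $\varphi:=\varphi_1$. By \eqref{NOTL}, $\CR f$ will fail \cond{L}. The set $D$ is built in stages $n=1,2,\dots$, and $t_0:=0$.

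\smallbreak
\emph{Case 1: $E^*$ is not $p$--smooth.} By Lemma~\ref{FLAT}, we can choose $t_n,v_n,u_n^*$ inductively so that
$$\Delta(t_n,v_n)+2<2\scal{v_n}{u_n^*},\qquad(1+\|t_n\|)^\alpha\|u_n^*\|\le1/n,\qquad\|t_n\|>\|t_{n-1}\|+3.$$
Now $\varphi(e+t_n,v_n)+\varphi(e+t_n,-v_n)=\Delta(t_n,v_n)+2$, and $\varphi$ is continuous. So there exists $\eta_n\in\,]0,1/\|v_n\|]$ such that the points $s_n^\pm:=e+t_n\pm\eta_nv_n$ satisfy
$$2\gamma_n:=2\scal{v_n}{u_n^*}-\varphi(s_n^+,v_n)-\varphi(s_n^-,-v_n)>0.$$
These points are distinct and form a locally finite set $D$. To $s_n^\pm$ we attach the vector $\pm v_n$ and the set
$$K_n^\pm:=\big\{x^* : \|x^*\|\le\|t_n\|+2n+4,\ \ \pm\scal{v_n}{x^*}+\varphi(s_n^\pm,\pm v_n)\le-\gamma_n\big\}.$$
Then \eqref{ADMISS} holds. Let $f$ be given by Theorem~\ref{REALIZE}.

Let $(y,y^*)\in E\times E^*$ and $n\ge\max\{\|y\|,\|y^*\|\}$. Choose $t_\pm^*\in J(s_n^\pm-y)$, and put $x_\pm^*:=y^*-t_\pm^*\mp u_n^*$. Then $\|x_\pm^*\|\le\|t_n\|+2n+4$. Since $J$ is monotone, $\scal{v_n}{t_+^*-t_-^*}\ge0$, and therefore
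$$\big[\scal{v_n}{x_+^*}+\varphi(s_n^+,v_n)\big]+\big[{-\scal{v_n}{x_-^*}}+\varphi(s_n^-,-v_n)\big]\le-2\gamma_n.$$
So $x_\pm^*\in K_n^\pm\subseteq\partial_0f(s_n^\pm)$ for at least one choice of sign. For that sign,
$$(1+\|s_n^\pm-y\|)^\alpha\|x_\pm^*+t_\pm^*-y^*\|\le(4+\|y\|)(1+\|t_n\|)^\alpha\|u_n^*\|\le(4+\|y\|)/n.$$
Thus $\partial_0f$ satisfies \rate{R}{\alpha}, and hence \rate{M}{\alpha}. This completes the proof of (a), and leaves one case of (b).

\smallbreak
\emph{Case 2: $E$ is not $p$--smooth.} Put $N_n:=n(n+2)+2$. By Lemma~\ref{SMOOTH}(b), we can choose $t_n,u_n$ inductively so that
$$\Delta(t_n,u_n)\ge2N_n,\qquad(1+\|t_n\|)^\alpha\|u_n\|\le1/n,\qquad\|t_n\|>\|t_{n-1}\|+2n+4.$$
Choose $t_n^*\in J(t_n)$, and define $d_n$ from $(t_n,t_n^*)$ as in \eqref{BREG}. Replacing $u_n$ by $-u_n$ if necessary, we may suppose that $d_n(u_n)\ge N_n$. Let $Y_n$ be a maximal $\|u_n\|$--separated subset of $B(0,n)$, and put
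$$P_n:=\big\{(z,\sigma) : z\in Y_n\cup(Y_n+2u_n),\ \sigma=\pm1,\ d_n(\sigma z)\ge N_n\big\}.$$
If $w\in Y_n$ then, by convexity, $d_n(w+2u_n)+d_n(-w)\ge2d_n(u_n)\ge2N_n$. So $(w+2u_n,1)\in P_n$ or $(w,-1)\in P_n$. Consequently,
\begin{equation}\label{NET}
\hbox{each point of }B(0,n)\hbox{ is within }3\|u_n\|\hbox{ of some }z\hbox{ with }(z,\sigma)\in P_n.
\end{equation}

To each $(z,\sigma)\in P_n$ we associate
$$s:=e+z+\sigma t_n,\qquad v_s:=-z,\qquad K_s:=\{e^*+z^*-\sigma t_n^* : \|z^*\|\le n\}.$$
Since $\|z\|\le n+2<\|t_n\|$, distinct pairs in $P_n$ give distinct points $s$. These points lie in four separated sets, all within the shell $\big|\|s-e\|-\|t_n\|\big|\le n+2$. The shells are disjoint and recede to infinity. So the set $D$ of all such points is locally finite, and $v_s$ and $K_s$ are well defined. If $x^*=e^*+z^*-\sigma t_n^*\in K_s$ then
\begin{align*}
\scal{v_s}{x^*}+\varphi(s,v_s)&=1-\scal{z}{z^*}+\scal{\sigma z}{t_n^*}+j(t_n)-j(t_n+\sigma z)\\
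&=1-\scal{z}{z^*}-d_n(\sigma z)\le1+n(n+2)-N_n=-1.
\end{align*}
Thus \eqref{ADMISS} holds. Let $f$ be given by Theorem~\ref{REALIZE}.

Let $(y,y^*)\in E\times E^*$ and $n\ge\max\{\|y-e\|,\|y^*-e^*\|\}$. By \eqref{NET}, there exists $(z,\sigma)\in P_n$ with $\|z-(y-e)\|\le3\|u_n\|$. Let $s$ be the associated point, $(t,t^*):=\sigma(t_n,t_n^*)\in\gra J$ and $s^*:=y^*-t^*$. Then $s^*\in K_s\subseteq\partial_0f(s)$ and
$$(1+\|t\|)^\alpha\|(s-t-y,\ s^*+t^*-y^*)\|\le3(1+\|t_n\|)^\alpha\|u_n\|\le3/n.$$
Thus $\partial_0f$ satisfies \rate{M}{\alpha}.
\end{proof}

To read off the consequences, we need some classical results.

\begin{fact}\label{CLASSIC}\
\begin{enumerate}
\item[(a)] If $E$ and $E^*$ are 2--smooth then $E$ has type 2 and cotype 2 (Figiel--Pisier; see \cite[Section 1.e]{LT}), and so $E$ is isomorphic to a Hilbert space (Kwapie\'n \cite{Kw}). See also \cite{BW}.
\item[(b)] Let $L^q(\mu)$ have dimension at least two, and let $1\le p\le2$. If $1\le q<\infty$ then $L^q(\mu)$ is $p$--smooth exactly when $p\le q$. If $q=\infty$ then it is $p$--smooth only for $p=1$. See \cite[Section 1.e]{LT}.
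\end{enumerate}
\end{fact}

\begin{corollary}[On the question of Simons and Wang]\label{ANSWER}
The implication $\cond{M}\Rightarrow\cond{L}$ holds for all subsets of $E\times E^*$ if, and only if, $E$ and $E^*$ are both 2--smooth. It holds for some equivalent norm if, and only if, $E$ is isomorphic to a Hilbert space.
\end{corollary}
\begin{proof}
Use Theorem~\ref{MAIN}(b) with $\alpha=0$, and Fact~\ref{CLASSIC}(a).
\end{proof}

\begin{corollary}\label{LQ}
Let $1\le q\le\infty$, $0\le\alpha\le1$, and let $E=L^q(\mu)$ have dimension at least two. Then $\rate{M}{\alpha}\Rightarrow\cond{L}$ for all $S$ exactly when $\alpha\ge|1-2/q|$. If $1<q<\infty$ then $\rate{R}{\alpha}\Rightarrow\cond{L}$ for all $S$ exactly when $\alpha\ge1-2/q$.
\end{corollary}
\begin{proof}
Use Theorem~\ref{MAIN} and Fact~\ref{CLASSIC}(b).
\end{proof}

\begin{remark}
The norm in Corollary~\ref{ANSWER} need not itself come from an inner product. On $\RR^2$, the norm $(\|x\|_2^2+\|x\|_4^2)^{1/2}$ violates the parallelogram law, but $\thalb\|v\|^2\le\Delta(x,v)\le C\|v\|^2$ for some $C$. By Lemmas~\ref{SMOOTH}(b) and \ref{FLAT}, this norm and its dual are both 2--smooth.
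\end{remark}

The next corollary shows that the counterexamples do not depend on multivaluedness. It applies, for instance, to $\ell^q$, $L^q[0,1]$ and $(\RR^2,\|\cdot\|_q)$ when $1<q<\infty$ and $q\ne2$.

\begin{corollary}
Let $E$ be separable, with a norm that is Fr\'echet differentiable away from $0$. If $E$ and $E^*$ are not both 2--smooth then there is a critical function of class $C^1$ whose derivative satisfies \cond{M} but not \cond{L}.
\end{corollary}
\begin{proof}
The hypotheses imply that $j$ is of class $C^1$ and that $E^*$ is separable (see \cite[Chapters I and II]{DGZ}). Carry out the appropriate construction in the proof of Theorem~\ref{MAIN} with $\alpha=0$. Let $A_n$ be the set of pairs $(s,x^*)$ with $s$ from stage $n$ and $x^*$ in the set attached to $s$. We showed that $\dist(b,A_n-\gra(-J))\to0$ for every $b\in E\times E^*$. Let $(b_m)$ list each element of a countable dense subset of $E\times E^*$ infinitely often. Choose $n_1<n_2<\cdots$ and $(s_m,s_m^*)\in A_{n_m}$ such that
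$$\dist\big(b_m,(s_m,s_m^*)-\gra(-J)\big)<1/m.$$
Now apply Theorem~\ref{REALIZE} with $\varphi:=\varphi_1$, $D:=\{s_m : m\ge1\}$, the same vectors $v_{s_m}$, and $K_{s_m}:=\{s_m^*\}$.
\end{proof}

We end this section by asking at how many points the converse can fail. For $A\subseteq E\times E^*$, put $Z(A):=\{b\in E\times E^* : \inf_{a\in A}r_L(a-b)=0\}$.

\begin{proposition}\
\begin{enumerate}
\item[\rm(a)] If $A$ satisfies \cond{M} then $Z(A)$ is a dense $G_\delta$ subset of $E\times E^*$.
\item[\rm(b)] If $\dim E<\infty$, and $E$ and $E^*$ are not both 2--smooth, then there is a closed countable set $A$ that satisfies \cond{M} and for which $Z(A)$ has Lebesgue measure zero.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The set $Z(A)=\bigcap_n\bigcup_{a\in A}\{b : r_L(a-b)<1/n\}$ is a $G_\delta$ set, and it contains $A-\gra(-J)$.

(b) Interchanging $E$ and $E^*$ if necessary, we may suppose that $E^*$ is not 2--smooth. Let $(b_n)$ be dense in $E\times E^*$ with $\|b_n\|\le n$, and put $N_n:=1+2n^2$. For small $\delta_n>0$, to be specified, Lemma~\ref{FLAT} gives $t_n,v_n$ with $\Delta(t_n,v_n)+2<2\delta_n\|v_n\|$ and $\|t_n\|\ge1/\delta_n$. Choose $t_n^*\in J(t_n)$, and put $a_n:=b_n+(t_n,-t_n^*)$ and $A:=\{a_n : n\ge1\}$. Then $A-\gra(-J)$ contains every $b_n$.

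Let $W_n:=\{b : \|b\|\le n,\ r_L(a_n-b)\le1\}$. If $b\in W_n$ and $(u,u^*):=b_n-b$ then \eqref{IDENT} gives $r_L(t_n,u^*-t_n^*)\le N_n$. By Lemma~\ref{FY} with $v:=\pm v_n$, the number $\scal{v_n}{u^*}$ lies in a fixed interval of length
$$\Delta(t_n,v_n)+2N_n<2N_n\delta_n\|v_n\|.$$
So $W_n$ lies in a slab of width $2N_n\delta_n$. We take $\delta_n$ so small that $W_n$ has measure at most $2^{-n}$ and $\|a_n\|\ge n$. Then $A$ is closed. By the Borel--Cantelli lemma, almost every $b$ satisfies $r_L(a_n-b)>1$ for all large $n$. Moreover, $\gra(-J)$ lies in the null set $\{(x,x^*) : \|x\|=\|x^*\|\}$, and so almost every $b$ satisfies $r_L(a_n-b)>0$ for all $n$. Hence almost every $b$ is outside $Z(A)$.
\end{proof}

\section{Multifunctions with dense or hyperdense range}\label{RANsec}

We now determine when $r_L$--density implies a range condition. The first result decides when \cite[Theorem 6.2]{SW} has a converse.

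\begin{theorem}\label{HYPER}
If $E$ is uniformly smooth then $\cond{SL}\Rightarrow\cond{H}$ for every $S\colon E\To E^*$. Otherwise, there exists $S$ that satisfies \cond{SL} but not \cond{R}.
\end{theorem}
\begin{proof}
Let $E$ be uniformly smooth, let $S$ satisfy \cond{SL}, and let $(y,y^*)\in E\times E^*$. Choose $M$ and $(s_n,s_n^*)\in\gra S$ such that $\|s_n-y\|\le M$ and $r_L(s_n-y,s_n^*-y^*)\to0$. Let $t_n^*\in J(s_n-y)$. We use \eqref{RESID} and then \eqref{DELTA}, treating the cases $c\le\sqrt\tau$ and $\sqrt\tau<c\le M$ separately. For every $\tau>0$, this gives
$$\limsup_n\|s_n^*+t_n^*-y^*\|\le\sup_{\|x\|\le M,\ \|v\|=\tau}\frac{\Delta(x,v)}{\tau}\le\tau+2\sqrt\tau+2M\sup_{0<\sigma\le\sqrt\tau}\frac{\rho(\sigma)}{\sigma}.$$
The right side tends to $0$ with $\tau$, and \cond{H} follows.

Now suppose that $E$ is not uniformly smooth, and define
$$S(s):=\{s^*\in E^* : \dist(-s^*,J(s))\ge1\}.$$
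Then $0\notin\overline{\ran(S+J)}$, so \cond{R} fails. There exists $\kappa>0$ such that, for arbitrarily small $\tau>0$, some unit vectors $x_1,v_1$ satisfy $\|x_1+\tau v_1\|+\|x_1-\tau v_1\|-2\ge\kappa\tau$. Put $M:=4/\kappa$, $x:=Mx_1$ and $u:=M\tau v_1$. By \eqref{DELTA}, $\Delta(x,u)\ge4\|u\|$. We may suppose that $\|u\|\le1$. Let $t,v,t_\pm^*$ be as in Lemma~\ref{WIDE}.

Let $(y,y^*)\in E\times E^*$. The convex function $\lambda\mapsto j(y+t+\lambda v)$ is differentiable outside a countable set. So there exists $s=y+t+\lambda v$, with $|\lambda|\le1$, such that $\scal{v}{\cdot}$ is constant on $J(s)$ and $r_L(s-y,-t_\pm^*)\le9\|u\|$. Put $s_\pm^*:=y^*-t_\pm^*$. The two numbers $\scal{v}{-s_\pm^*}$ differ by $4$, and so at least one of $-s_+^*$ and $-s_-^*$ has distance at least $2$ from $J(s)$. For that sign, $s_\pm^*\in S(s)$ and
$$r_L(s-y,s_\pm^*-y^*)\le9M\tau,\qquad\|s-y\|\le M+2,\qquad\|s_\pm^*-y^*\|\le M+1.$$
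Since $\tau$ can be arbitrarily small, $S$ satisfies \cond{SL}.
\end{proof}

\begin{theorem}\label{RANGE}
If $E$ is 2--smooth then $\cond{M}\Rightarrow\cond{R}$, and hence $\cond{L}\Rightarrow\cond{R}$, for every $S\colon E\To E^*$. Otherwise, there is a critical function that separates \cond{L} from \cond{R}, and hence \cond{M} from \cond{R}.
\end{theorem}
\begin{proof}
If $E$ is 2--smooth then $\Delta(x,v)\le C\|v\|^2$ for some $C$. Let $(s,s^*)\in\gra S$, $(t,t^*)\in\gra J$, $u:=s-t-y$ and $x^*\in J(s-y)$. By \eqref{UPPER}, $r_L(s-y,-t^*)\le C\|u\|^2$. So \eqref{RESID}, applied at $(s-y,x^*)\in\gra J$, gives $\tau\|x^*-t^*\|\le C\|u\|^2+C\tau^2$ for all $\tau>0$. Thus $\|x^*-t^*\|\le2C\|u\|$, and
$$\|s^*+x^*-y^*\|\le\|s^*+t^*-y^*\|+2C\|s-t-y\|.$$
This proves that $\cond{M}\Rightarrow\cond{R}$.

Now suppose that $E$ is not 2--smooth, so that $\dim E\ge2$. Let $\varphi:=\varphi_2$ and $t_0:=0$. By Lemma~\ref{SMOOTH}(b) with $\alpha=0$ and $N=4$, and Lemma~\ref{WIDE}, we can choose inductively $t_n\in E$, unit vectors $v_n$ and $t_{n,\pm}^*\in E^*$ such that
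$$r_L(t_n,-t_{n,\pm}^*)\le1/n,\qquad\scal{v_n}{t_{n,+}^*-t_{n,-}^*}=4,\qquad\|t_n\|>\|t_{n-1}\|+2n+4.$$
Choose $\delta_n\in\,]0,1]$ such that $r_L(t,-t_{n,\pm}^*)\le2/n$ for all $t\in B(t_n,4\delta_n)$. Let $Y_n$ be a maximal $3\delta_n$--separated subset of $B(0,n)$.

Let $z\in Y_n$. The convex function $\lambda\mapsto k(t_n+z+\lambda v_n)$ is differentiable at some point of $]{-\delta_n},\delta_n[$, and both of its one--sided derivatives are continuous at that point. So the segment $t_n+z+[-\delta_n,\delta_n]v_n$ contains distinct points $s^+,s^-$ with $k'(s^+;v_n)+k'(s^-;-v_n)\le1$. Equivalently,
\begin{equation}\label{THREE}
\varphi(s^+,v_n)+\varphi(s^-,-v_n)\le3.
\end{equation}
To $s^\pm$ we attach the vector $\pm v_n$ and the set
$$K_{s^\pm}:=\big\{x^* : \|x^*\|\le n+\|t_{n,\pm}^*\|,\ \ \pm\scal{v_n}{x^*}+\varphi(s^\pm,\pm v_n)\le-\thalb\big\}.$$
The segments of stage $n$ are at least $\delta_n$ apart, and they lie in the shell $\big|\|s\|-\|t_n\|\big|\le n+1$. These shells are disjoint and recede to infinity. So the points $s^\pm$ from all stages are distinct and form a locally finite set. Theorem~\ref{REALIZE} gives a critical $f$, and $\CR f$ fails \cond{R} by \eqref{NOTR}.

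Let $(y,y^*)\in E\times E^*$ and $n\ge\max\{\|y\|,\|y^*\|\}$. Choose $z\in Y_n$ with $\|z-y\|\le3\delta_n$, let $s^\pm$ be the associated points, and put $x_\pm^*:=y^*-t_{n,\pm}^*$. Then $\scal{v_n}{x_+^*-x_-^*}=-4$. So, by \eqref{THREE}, $x_\pm^*\in K_{s^\pm}\subseteq\partial_0f(s^\pm)$ for at least one choice of sign. Since $s^\pm-y\in B(t_n,4\delta_n)$, we have $r_L(s^\pm-y,x_\pm^*-y^*)\le2/n$. Thus $\partial_0f$ satisfies \cond{L}.
\end{proof}

Our last example supplies the six entries ``never'' in the table.

\begin{example}
For any $E$, define
$$S(s):=\big\{s^*\in E^* : \big|\|s^*\|-\|s\|\big|\ge2^{-\|s\|}\big\}.$$
Then $\gra S$ is closed, and $r_L(s,s^*)\ge\thalb4^{-\|s\|}$ on $\gra S$. So \cond{SL} fails at $(0,0)$, and consequently \cond{H} fails too. On the other hand, if $x^*\notin S(s)$ then we obtain an element of $S(s)$ by increasing the norm of $x^*$ by $2^{1-\|s\|}$. Thus every $x^*\in E^*$ is within $2^{1-\|s\|}$ of $S(s)$. Taking $x^*\in y^*-J(s-y)$ and letting $\|s\|\to\infty$, we see that $S$ satisfies \rate{R}{1}, and hence \cond{R} and \cond{M}. Since every Banach space is 1--smooth, Theorem~\ref{MAIN}(a) shows that $S$ also satisfies \cond{L}.
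\end{example}

\begin{thebibliography}{99}
\bibitem{BW} N. Borchard and G. Wachsmuth, Characterization of Hilbertizable spaces via convex functions, arXiv:2506.04686.
\bibitem{Clarke} F.H. Clarke, \emph{Optimization and Nonsmooth Analysis}, second edition, SIAM, Philadelphia, 1990.
\bibitem{DGZ} R. Deville, G. Godefroy and V. Zizler, \emph{Smoothness and Renormings in Banach Spaces}, Longman, Harlow, 1993.
\bibitem{HJ} P. H\'ajek and M. Johanis, Smooth approximations without critical points, \emph{Cent. Eur. J. Math.} 1 (2003), 284--291.
\bibitem{Kw} S. Kwapie\'n, Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients, \emph{Studia Math.} 44 (1972), 583--595.
\bibitem{LT} J. Lindenstrauss and L. Tzafriri, \emph{Classical Banach Spaces II}, Springer, Berlin, 1979.
\bibitem{MAS} M. Marques Alves and B.F. Svaiter, On the surjectivity properties of perturbations of maximal monotone operators in non-reflexive Banach spaces, arXiv:0805.4609.
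\bibitem{survey} S. Simons, Quasidensity: a survey and some examples, arXiv:1711.06165.
\bibitem{SW} S. Simons and X. Wang, Weak subdifferentials, $r_L$--density and maximal monotonicity, arXiv:1412.4386. Published as: Ubiquitous subdifferentials, $r_L$--density and maximal monotonicity, \emph{Set-Valued Var. Anal.} 23 (2015), 631--642. We follow the numbering of the arXiv version.
\bibitem{XR} Z.-B. Xu and G.F. Roach, Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces, \emph{J. Math. Anal. Appl.} 157 (1991), 189--210.
\bibitem{Yang} W. Yang, Sharp lower bounds on the Haraux function beyond reflexivity, arXiv:2608.13139.
\bibitem{Zal} C. Z\u{a}linescu, \emph{Convex Analysis in General Vector Spaces}, World Scientific, River Edge, 2002.
\end{thebibliography}

\end{document}
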